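# Constrained Planning with Sparse Stochasticity in Additive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners for MDPs with sparse stochasticity compress long deterministic stretches by graph search, and they search again from each outcome of a stochastic action. In the worst case their running time is the size $m$ of the deterministic part multiplied by the number of such outcomes. We describe a planner, ACP (Amortized Compression Planning), for which the costs of the two parts add. It also enforces budgets on the stochastic actions, such as limits on expected sensor use or on failure probabilities. Let $k$ count the budgets and the states touched by stochastic actions. Suppose that the deterministic actions are listed explicitly, costs are at least 1, and optimal expected costs are polynomial in $m$. For inverse-polynomial $\delta$, ACP finds a policy that exceeds the optimal cost and each budget by at most $\delta$. It uses $m^{1+o(1)}+O(k^{3.38})$ arithmetic operations and $O(k\log^2 m)$ rounds of backups over the stochastic actions, however many of those actions there are. Without budgets, it attains the guarantee of the MCP algorithm at every state and for every $\delta\in(0,1)$, at an extra factor of $O(\log(2/\delta))$.

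A deterministic planning problem can be solved by one pass of Dijkstra's algorithm. A few stochastic actions are enough to break this method, because the values of their outcomes may depend on one another through the whole deterministic graph.

Likhachev, Gordon and Thrun [13] proposed the MCP algorithm for such problems. It uses A\*-like searches to build a small compressed MDP on the outcomes of stochastic actions. Their main theorem says that MCP terminates, and that its values then satisfy $RHS(s)-\delta\le v(s)\le v^*(s)$ on the compressed states of the greedy policy, where $RHS$ is the one-step lookahead value.

This theorem leaves two difficulties. First, it does not bound the running time. Every outcome may need a search of its own, and every search may cross the whole graph. Second, it allows no constraints on the policy. The usual remedy is to put a price on each constraint and replan for many price vectors, which again multiplies the work, however fast the underlying planner is.

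In this paper we remove both multiplications. ACP keeps one value function on the deterministic graph and moves it toward targets proposed by a small high-level problem. A move either gets a constant fraction of the way to its target or stops early and explains why. Up to an overhead, its amortized cost is proportional to the fraction travelled. These fractions sum to only $O(\log m)$ in each run of the high-level loop, so all the moves together cost little more than reading the graph.

## 1 Planning with Sensing Budgets

As motivation, consider the ground robot and helicopter of [13], for which travel is deterministic and sensing is not. An operator may want to limit the expected number of scans of each site, or the probability of each of several accidents. A scan may also have too many settings to list. The following model covers these cases.

There is a finite state set $S$ with a start $s_{\rm start}$ and an absorbing goal $o\ne s_{\rm start}$. Every action has expected cost $c(a)\ge1$. The deterministic actions are listed explicitly, and $m$ is their number plus $2|S|$.

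A set $T\subseteq S\setminus\{o\}$ of $K$ *distinguished states* contains the start, every state with a stochastic action, and every non-goal outcome of such an action. Each stochastic action consumes $q(a)\in[0,1]^r$ of $r\ge0$ resources. Deterministic actions consume nothing, but any of them may be declared stochastic. A policy *meets the budgets* $b\in\mathbb R^r$ if its expected total consumption from the start is at most $b$. We put $k=K+r$ and assume $k\le m$.

The set of stochastic actions is finite but arbitrarily large, and we access it only by *sweeps*. Given values $x\in\mathbb R^T$ and prices $\lambda\ge0$, a sweep returns for each $s\in T$ a stochastic action, if there is one, minimizing
$$c(a)+\langle\lambda,q(a)\rangle+E_a x .$$
Here $E_ax$ is the expected value of $x$ at the outcome, and the goal always has value 0. The action is returned with its cost, consumption and outcome distribution. If the stochastic actions are listed, a sweep is one pass over that list.

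Write $v^*$ for the optimal values without budgets, and OPT for the optimal expected cost from the start among policies that meet the budgets. We assume a known bound $V\le m^{O(1)}$ such that $v^*(s)\le V$ for all $s$ and some policy meets the budgets at cost at most $V$ (**Assumption A**). Time means arithmetic operations and comparisons.

## 2 The Algorithm

ACP has two levels. The upper level works only with the $k$ distinguished values and prices. The lower level, Search, holds the deterministic graph and reports inequalities that the distinguished values must obey.

### 2.1 Building a Compressed Program

In the linear programming formulation of the problem [1], values $y$ and prices $\lambda$ satisfy
$$y(s)\le c(a)+y(s')\quad\text{for each deterministic action } a \text{ from } s \text{ to } s',\tag{1}$$
$$y(s)\le c(a)+\langle\lambda,q(a)\rangle+E_ay\quad\text{for each stochastic action } a \text{ at } s.\tag{2}$$

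Fix a bound $R\ge1$. Let $G=(S,E)$ have an edge for each deterministic action, and *box edges* $(s,o)$ and $(o,s)$ of cost $R$ for each $s\neq o$. We drop self-loops and edges of cost above $2R$, whose inequalities are implied by the others. Thus $|E|\le m$. The *slack* of $e=(s,s')$ is $\sigma_e(y)=c_e+y(s')-y(s)$. Define
$$P=\{y_T:\ y(o)=0,\ \sigma_e(y)\ge0\text{ for all }e\in E\}.$$

The upper level works with points $z=(x,\lambda)$ of the box $B=[-R,R]^T\times[0,R]^r$, and we write $z_T=x$. It maximizes a linear function $\ell$ over
$$Z=\{z\in Q:\ z_T\in P\}.$$
Here $Q\subseteq B$ is a closed convex set with a separation oracle, which either accepts a point or returns an inequality that is valid on $Q$ and violated by the point. For planning, $Q$ is given by (2) and the oracle is a sweep.

Describing $P$ completely means computing all distances between distinguished states, as in the full compressed MDP of [13]. ACP collects only a short list $L$ of valid inequalities, which we call the *compressed program*. By flow duality, an inequality valid on $P$ says that certain supplies can be carried through $G$ within a certain cost. So it stands for a bundle of paths, where a compressed action of MCP stands for one.

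```
Test(θ)
01 initialize Search with y = 0; L = ∅; travelled = 0;
02 while the cutting-plane method has rounds left
03   let z be its current query point;
04   if ℓ(z) < θ, cut with −ℓ;
05   else if z ∉ Q, add the oracle's inequality to L and cut with it;
06   else
07     if ẑ is not yet defined, ẑ = z;
08     [t, d] = Search(z_T); ẑ = (1−t)ẑ + t z; travelled = travelled + t;
09     if travelled ≥ ln(2R/ρ), return success with y and ẑ;
10     if d ≠ null, add ⟨d,x⟩ ≤ ⟨d,z_T⟩ + μ‖d‖₁ to L and cut with d;
11 return failure with L;

Main()
12 bisect θ in [−R², R²+1] until a success and a failure are within ρ;
13 return y and ẑ from that success and L from that failure;
```
*Figure 1: ACP main loop*

Figure 1 gives the upper level. For a desired accuracy $\xi$, put $\rho=\xi/(5R^2)$. We use Vaidya's cutting-plane method [17], whose cuts exclude every ball of radius $\rho/2$ in $B$ after $N_0=O(k\log(kR/\rho))$ rounds. Put
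$$N=N_0+K+4\lceil\ln(2R/\rho)\rceil,\qquad \mu=\rho/(4N).$$

The main loop needs three things from Search, which keeps its vector $y$ between calls.

- A call with target $x$ returns $t\in[0,1/2]$ and moves $y_T$ to within $\mu$ of $(1-t)y_T+tx$ in the maximum norm. Afterwards $y(o)=0$, and all slacks under the original costs are at least $-\mu$ (**Property 1**).
- A call returns either $d=\textbf{null}$ and $t\ge1/4$, or a vector $d\ne0$ with $\langle d,x'\rangle\le\langle d,x\rangle+\mu\|d\|_1$ for all $x'\in P$ (**Property 2**).
- Initialization and up to $N$ calls take total time $m^{o(1)}(m+m\sum t+KN^2)$, where the sum is over the returned values (**Property 3**).

### 2.2 Sharing Work Between Searches

Search keeps a weight $u_e\approx1/\sigma_e$ on each edge. For $e=(s,s')$ write $\chi_e=\mathbf 1_s-\mathbf 1_{s'}$. Then $g=\sum_eu_e\chi_e$ approximates the gradient of the barrier $-\sum_e\ln\sigma_e$.

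We lower the barrier by raising $y$ on one side of a cut. This descent, and the data structures that find and apply such cuts, are due to van den Brand et al. [3], building on [6]. The structures have an approximation factor $\alpha=m^{o(1)}$ and are stated in Appendix A.1. We use the constants
$$\beta=\frac1{8\alpha},\qquad \epsilon=\frac1{200\alpha^2},\qquad \eta=\frac{\epsilon}{N},\qquad \zeta=\frac{\epsilon\mu}{100KR},$$
and an inverse-polynomial floor $\omega$ fixed in Appendix A.2.

The new task is to make $K$ values follow a straight line while the descent moves one cut at a time. Let $y^0$ be the value function when a call with target $x$ begins. Sort $T\cup\{o\}$ as $s_0,\dots,s_K$ by increasing $x-y^0$, let $s_{i_0}=o$, and define
$$\nu(s_i)=x(s_i)-y^0(s_i)+(i-i_0)\zeta,\qquad \gamma_i=\nu(s_i)-\nu(s_{i-1})\ge\zeta .$$
The *progress* across gap $i$ is
$$p_i=\frac{(y-y^0)(s_i)-(y-y^0)(s_{i-1})}{\gamma_i}.$$
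If every $p_i$ equals $t$, the distinguished values have moved by exactly $t\nu$.

We confine each $p_i$ to an interval $[lo,hi]$ of width $w=hi-lo$ by two temporary edges, called *walls*. The upper wall $(s_i,s_{i-1})$ has the cost that makes its slack $\gamma_i(hi-p_i)$. The lower wall $(s_{i-1},s_i)$ has slack $\gamma_i(p_i-lo)$. Walls enter the barrier and $g$ like other edges. Write $u_i^+$ and $u_i^-$ for the weights of the upper and lower wall, and put
$$F=\sum_i\gamma_i(u_i^--u_i^+),\qquad W=\sum_i\gamma_i(u_i^-+u_i^+).$$

The walls make two motions. In the *advance*, $t$ grows from 0 to some $t_1\le1/2$, with
$$lo=(1-\eta)t-\zeta,\qquad hi=t+\zeta .$$
In the *retreat*, $\tau$ grows from 0 to 1, with
$$lo=(1-\eta-\eta\tau)t_1-\zeta,\qquad hi=(1-2\eta\tau)t_1+\zeta .$$
The advance is cheap because the walls spread apart. The retreat brings them together again, and it is cheap because it gives back a little of the ground already covered.

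```
Refresh(e)
01 if σ_e < ω, add ω to c_e;
02 u_e = 1/σ_e; delete and reinsert e in the data structures; update g;

Center()
03 while the pair (ĝ, û) reported by the cut structure has ĝ < −5εû
04   raise y by ε/û on the reported cut; Refresh every edge returned;

Slide()
05 with y fixed, continue the current motion until it ends or the cost of
   some wall e is ε/u_e away from its cost when last inserted or refreshed;
06 Refresh each such wall; Center();

Search(x)
07 t = 0; d = null; insert the walls, with u_e = 1/σ_e; Center();
08 while t < 1/2 and d = null                                  // advance
09   if F + βW > 6m + 2K/w then d = Separate() else Slide();
10 t₁ = t;
11 if t₁ < 8ζ then t = 0;
12 else call Slide() until τ = 1, then set t = (1−2η)t₁;       // retreat
13 delete the walls; return [t, d];
```
*Figure 2: ACP-search*

When line 09 finds the advance too expensive, Separate extracts an inequality. It uses a capacitated tree that approximates the cuts of $G$ under the weights $u$, without the walls. For a tree edge $j$, let $\mathrm{cap}_j$ be its capacity and $C_j$ the set of states on one side of it.

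The smallest subtree containing $T\cup\{o\}$ splits, at these states and at its branch points, into at most $2K$ paths. Separate picks an edge of least capacity on each path. Let $g_G=\sum_{e\in E}u_e\chi_e$, and let $\nu'=\nu-(y-y^0)$ be the remaining displacement on $T\cup\{o\}$. Separate maximizes $\langle d,\nu'\rangle$ over vectors $d$ that are supported on $T\cup\{o\}$, sum to zero, and satisfy
$$|g_G(C_j)-d(C_j)|\le \frac{3\,\mathrm{cap}_j}{4\alpha}\quad\text{for each picked edge }j.\tag{3}$$
Here a vector applied to a set means its sum over that set. Separate returns the restriction of the maximizer to $T$.

### 2.3 Guarantees of the Algorithm

We state the results here and prove them in the appendix. The first concerns the lower level.

**Theorem 1** *Let $R$, $N$ and $1/\mu$ be at most $m^{O(1)}$, with $K\le N\le1/\mu$. For any sequence of at most $N$ adaptively chosen targets in $[-R,R]^T$, Search terminates and satisfies Properties 1–3.*

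From these properties we obtain the correctness of the upper level, for any convex $Q$.

**Theorem 2** *Let $R$ and $1/\xi\ge1$ be at most $m^{O(1)}$, let $\|\ell\|_1\le R$, and suppose that $Z$ contains an axis-parallel cube of side 1. In time $m^{1+o(1)}+O(k^{3.38})$, with $O(k\log^2m)$ oracle calls, Main returns:*

> *(a) a point $\hat z\in Q$ and a vector $y$ with $y(o)=0$, all slacks at least $-\xi$, and $\|y_T-\hat z_T\|_\infty\le\xi$;*
>
> *(b) a list $L$ of $O(k\log m)$ inequalities, each returned by the oracle or valid on $P$, such that $\ell(z)\le\ell(\hat z)+\xi$ for every $z\in B$ that satisfies $L$.*

Part (a) yields values and part (b) yields a policy. Together they give our main result.

**Theorem 3** *Under Assumption A, a deterministic algorithm does the following for $0<\delta<1$.*

> *(a) Without budgets, it computes $v$ such that, at every state,*
> $$RHS(s)-\delta\le v^*(s)-\delta\le v(s)\le v^*(s),$$
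> *where $RHS(s)=\min_a\{c(a)+E_av\}$ and $RHS(o)=0$. It uses time $(m^{1+o(1)}+O(k^{3.38}))\log(2/\delta)$ and $O(k\log^2m\,\log(2/\delta))$ sweeps.*
>
> *(b) With budgets, and for $1/\delta\le m^{O(1)}$, it computes a randomized policy that has expected cost at most $\mathrm{OPT}+\delta$ and exceeds no budget by more than $\delta$. It uses time $m^{1+o(1)}+O(k^{3.38})$ and $O(k\log^2m)$ sweeps.*

The greedy policy for the values in (a) costs at most $v^*(s)/(1-\delta)$ from every state $s$. This is the bound that [13] gives for the start state, with costs normalized to be at least 1. The policy in (b) is stationary except for at most one switch to a fallback policy. If the stochastic actions are given as a list of size $O(k^2)$, the sweeps fit within the stated times.

## 3 Comparative Study

Our comparison is by worst-case bounds; we have run no experiments.

MCP can take $\Omega(Km)$ time even with a perfect heuristic. Let the start have a single action with $K-1$ outcomes, each leading into one corridor of $\Theta(m)$ states that ends at the goal. An outcome gets a compressed path to the goal only from a search started at that outcome, and each such search expands the corridor.

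The best general bounds we know of have the same product form. Full compression runs Dijkstra's algorithm $K$ times and then solves a small program, in time $\tilde O(Km)+\mathrm{poly}(k)$. A cutting-plane method [12, 17] that tests membership in $P$ with Dijkstra's algorithm makes $\tilde O(k)$ such tests. Pricing $r$ budgets by a cutting-plane method makes $\tilde O(r)$ calls to an unconstrained planner, so its bound contains $rm$ even if that planner takes linear time.

The interior point method of [5] solves unconstrained discounted MDPs with $|A|$ actions in time $\tilde O(|S||A|+|S|^{2.5})$; see [9] for a recent account of such bounds. Algorithms for games with few random vertices [2, 8, 11] solve a two-player problem exactly, but they multiply the graph size by a factor at least exponential in the number of random vertices.

ACP takes almost linear time, apart from its sweeps, for $k\le m^{0.29}$. Its bound is polynomially smaller than $Km$ when $r\le K=m^c$ for a constant $0<c<0.42$. Cutting planes and barriers have been combined before to save oracle calls in decomposable problems [7]. To our knowledge, the moving walls and the charging of separation to distance travelled are new.

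## 4 Discussion

Under Assumption A, the cost of a small stochastic core can be added to the cost of the deterministic graph instead of multiplying it. This remains true when the core has budgets and implicitly given actions. Theorem 2 applies more generally to difference constraints coupled by an arbitrary convex constraint on a few variables.

ACP does not replace MCP in practice. It reads the whole deterministic graph, whereas MCP with a good heuristic may read little of it, and the $m^{o(1)}$ factor is large. We do not know whether an additive bound is possible for exact solutions or for exponentially large expected costs.

## A Formal Analysis

### A.1 Results We Use

All four results below are deterministic. In the first two, the graph has $O(m)$ edges and undergoes $O(m)$ operations, its weights $u_e$ lie in a polynomial range, and $1\le\alpha=m^{o(1)}$. Write $\|\Delta\|_u=\sum_eu_e|\langle\chi_e,\Delta\rangle|$.

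**Fact 1** ([3], Definition 5.2 and Theorem 5.4). Given a threshold $\epsilon$, a data structure maintains a vector $y$, up to an additive constant, and a gradient $g$ with sum zero. It supports edge insertions and deletions, transfers of gradient between two vertices, and queries of $y$. After each update it reports $(\hat g,\hat u)$ for an implicit set $C$, with
$$\hat g=\langle g,\mathbf 1_C\rangle,\qquad \|\mathbf 1_C\|_u\le\hat u,\qquad \frac{\hat g}{\hat u}\le\frac1\alpha\min_\Delta\frac{\langle g,\Delta\rangle}{\|\Delta\|_u}.$$
A *toggle* raises $y$ on $C$ by a given amount at most $1/\hat u$. It returns a set containing every edge for which $u_e\langle\chi_e,y\rangle$ has changed by at least $\epsilon$ since the edge was inserted or last returned. Initialization takes $m^{1+o(1)}$ time and operations take $m^{o(1)}$ amortized time. Any $n$ toggles return at most $m^{o(1)}n/\epsilon$ edges in total.

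**Fact 2** ([3], Definition 1.4, Theorem 1.5 and Section 4). In total time $m^{1+o(1)}$ one can maintain a capacitated tree $\mathcal T$ whose vertices include $S$, such that for all disjoint $S_1,S_2\subseteq S$,
$$\mathrm{mincut}_G(S_1,S_2)\le\mathrm{mincut}_{\mathcal T}(S_1,S_2)\le\alpha\,\mathrm{mincut}_G(S_1,S_2).$$

For a vector $h$ with sum zero, let $\mathrm{cong}_G(h)$ be the least value of $\max_e|f_e|/u_e$ over real $f$ with $\sum_ef_e\chi_e=h$. By the max-flow min-cut theorem it equals $\max_C|h(C)|/\|\mathbf 1_C\|_u$. Likewise $\mathrm{cong}_{\mathcal T}(h)=\max_j|h(C_j)|/\mathrm{cap}_j$. Fact 2 therefore gives
$$\mathrm{cong}_{\mathcal T}(h)\le\mathrm{cong}_G(h)\le\alpha\,\mathrm{cong}_{\mathcal T}(h).\tag{4}$$

**Fact 3** ([17]; see also [12], Table 1). Given a box in $\mathbb R^k$ with sides at most $2R$, Vaidya's method runs for $O(k\log(kR/\rho))$ rounds of $O(k^{2.373})$ time each. In round $j$ it proposes $z_j$ and receives a vector $d_j\ne0$. At the end, no ball of radius $\rho/2$ in the box satisfies $\langle d_j,z-z_j\rangle\le0$ for all $j$. Proposals outside the box are answered with a facet of the box. Given subgradients, the method also minimizes a convex function over a cube, to within $\xi$ times its range, in $O(k\log(k/\xi))$ rounds.

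**Fact 4** ([4]). A minimum-cost flow with polynomially bounded integer data on $O(m)$ edges can be computed in time $m^{1+o(1)}$.

### A.2 Proof of Theorem 1

We run Fact 1 on $G$ with the walls, and Fact 2 on $G$ alone. After every $\Theta(m)$ operations, just before a test in line 03, we refresh all edges and rebuild both structures. This adds $m^{o(1)}$ amortized time per operation. Values are always read relative to $y(o)$. Line numbers refer to Figure 2.

**Invariants.** Call a cost increase in line 01 a *lengthening*. For now we assume that all lengthenings total at most $\zeta^2$, and we discharge this assumption when counting operations.

Since its last insertion, an edge's slack has changed by at most $\epsilon/u_e$ through earlier toggles, and by at most $\epsilon/u_e$ through wall motion. A toggle in progress adds at most $\epsilon/u_e$, since $u_e\le\hat u$ for every edge of the cut. So at all times
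$$|u_e\sigma_e-1|\le3\epsilon,\qquad |1/\sigma_e-u_e|\le4\epsilon u_e.\tag{5}$$

In particular all slacks are positive. Hence $\|y\|_\infty\le R+\zeta^2$ and $\sum_i\gamma_i\le5R$, and every slack is at most $5R$. Because $\gamma_i\ge\zeta$, we also have
$$lo-\zeta\le p_i\le hi+\zeta .\tag{6}$$
The slacks of the two walls of gap $i$ sum to a number between $\gamma_iw$ and $\frac32\gamma_iw$, so
$$\gamma_i\min(u_i^+,u_i^-)\le3/w.\tag{7}$$
Our potential is $\Phi=\sum_e\ln(5R/\sigma_e)\ge0$, summed over edges and walls.

**Lemma 1** *Each toggle and each lengthening lowers $\Phi$ by at least $\epsilon^2$. Put $\kappa=5\alpha\epsilon=1/(40\alpha)$. When Center returns, there are numbers $f_e$ on the edges and walls with*
$$\sum_ef_e\chi_e=0,\qquad |f_e-u_e|\le\kappa u_e.\tag{8}$$

*Proof.* By (5), the derivative of $\Phi$ along $\mathbf 1_C$ is at most $\hat g+4\epsilon\hat u\le-\epsilon\hat u$ throughout a toggle. The step length is $\epsilon/\hat u$. A lengthening at least doubles a slack, and $\ln2>\epsilon^2$.

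When Center returns, Fact 1 gives $\langle g,\Delta\rangle\ge-\kappa\|\Delta\|_u$ for all $\Delta$. Taking $\Delta=\pm\mathbf 1_C$ for every set $C$ shows that $g$ has congestion at most $\kappa$ in the graph with walls. Subtracting such a routing from $u$ gives $f$. ∎

Statement (8) involves only the weights, so it remains true while the walls move in line 05.

Call a refresh in line 06 an *event*. Let $\Gamma=\sum_{\text{walls}}u_e|\dot c_e|$, where the dot is the derivative with respect to the parameter of the current motion. An event requires its wall to have contributed at least $\epsilon$ to $\int\Gamma$ since its last refresh. Hence
$$\epsilon^2\cdot(\text{number of events})\le\int\epsilon\Gamma .\tag{9}$$

**Lemma 2** *Over the wall motion of one call,*
$$\int(\dot\Phi+\epsilon\Gamma)\le6mt_1+24\eta m+O\big((K/\eta)\ln(1/\zeta)\big).$$

*Proof.* Write $\sigma_i^\pm$ for the wall slacks. In the advance, $\Gamma\le W$, and (5) gives
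$$\dot\Phi=\sum_i\gamma_i\Big(\frac{1-\eta}{\sigma_i^-}-\frac1{\sigma_i^+}\Big)\le F+4\epsilon W .$$
Since $5\epsilon\le\beta$, we get $\dot\Phi+\epsilon\Gamma\le F+\beta W$.

During one execution of line 05, $F$ and $W$ are constant. The upper wall of any gap moves by at most $\epsilon/u_i^+\le3\epsilon\gamma_iw$, so $w$ less than doubles. The test in line 09 therefore gives $\dot\Phi+\epsilon\Gamma\le6m+4K/w$ throughout. With $w=\eta t+2\zeta$, this integrates to at most $6mt_1+(4K/\eta)\ln(1/\zeta)$.

In the retreat, (5) gives
$$\dot\Phi+\epsilon\Gamma=\eta t_1\sum_i\gamma_i\Big(\frac2{\sigma_i^+}-\frac1{\sigma_i^-}+2\epsilon u_i^++\epsilon u_i^-\Big)\le3\eta t_1\sum_i\gamma_iu_i^+ .$$
Let $I=\{i:u_i^+\ge3u_i^-\}$. By (7), the indices outside $I$ contribute at most $9K/w$ to the last sum.

For the indices in $I$ we use a closure property of difference constraints, familiar from L-convexity [14]. Since $t_1\ge8\zeta$, (6) gives $p_i\ge t_1/2>0$ for every $i$. So the displacement $y-y^0$ increases along $s_0,\dots,s_K$. Let $\psi:\mathbb R\to\mathbb R$ be continuous, with slope 1 between the displacements of $s_{i-1}$ and $s_i$ for $i\in I$, and slope 0 elsewhere. Put $\Delta(s)=-\psi(y(s)-y^0(s))$.

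The function $\psi$ is nondecreasing and 1-Lipschitz, and $y^0$ is feasible for the current costs of $E$. So for $e\in E$,
$$\langle\chi_e,\Delta\rangle\le\max\{0,\ \sigma_e(y)-\sigma_e(y^0)\}\le\sigma_e(y).$$
Taking the inner product of (8) with $\Delta$, and writing $f_i^\pm$ for the values of $f$ on the walls, we obtain
$$\sum_{i\in I}\gamma_ip_i(f_i^+-f_i^-)=\sum_{e\in E}f_e\langle\chi_e,\Delta\rangle\le\sum_{e\in E}f_e\sigma_e\le2m .$$
For $i\in I$ we have $f_i^+-f_i^-\ge(1-\kappa)u_i^+-(1+\kappa)u_i^+/3\ge u_i^+/2$. Thus $\sum_{i\in I}\gamma_iu_i^+\le8m/t_1$.

It follows that $\dot\Phi+\epsilon\Gamma\le24\eta m+27K\eta t_1/w$. With $w=\eta t_1(1-\tau)+2\zeta$, this integrates to at most $24\eta m+27K\ln(1/\zeta)$. ∎

**Lemma 3** *Separate returns a vector that satisfies Property 2.*

*Proof.* We first construct a solution of (3) with $\langle d,\nu'\rangle>3m$. Take $f$ from (8), and put $D_i=f_i^--f_i^+$ and $U_i=u_i^-+u_i^+$. The vector
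$$d^1=\sum_{e\in E}f_e\chi_e=\sum_iD_i(\mathbf 1_{s_i}-\mathbf 1_{s_{i-1}})$$
is supported on $T\cup\{o\}$. It satisfies $\mathrm{cong}_G(g_G-d^1)\le\kappa$ and $\mathrm{cong}_G(d^1)\le2$. By the second bound, every cut of $G$ that separates $\{s_0,\dots,s_{i-1}\}$ from $\{s_i,\dots,s_K\}$ has weight at least $|D_i|/2$.

By (6), $|p_i-t|\le\eta/2+2\zeta\le\epsilon$. Hence $\nu'(s_i)-\nu'(s_{i-1})=\gamma_i(1-p_i)>0$. Integrating over level sets shows that every extension $\Delta$ of $\nu'$ to $S$ has, in $G$,
$$\|\Delta\|_u\ge\tfrac12\sum_i\gamma_i(1-p_i)|D_i| .$$
By linear programming duality, the least norm of an extension equals the maximum of $\langle d^2,\nu'\rangle$ over vectors $d^2$ supported on $T\cup\{o\}$ with sum zero and $\mathrm{cong}_G(d^2)\le1$.

Take a maximizer and set $d=d^1+d^2/(2\alpha)$. Then $\mathrm{cong}_G(g_G-d)\le\kappa+1/(2\alpha)$, so (3) holds by (4). Moreover
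$$\langle d,\nu'\rangle\ge\sum_i\gamma_i(1-p_i)J_i,\qquad\text{where } J_i=D_i+2\beta|D_i| .$$
By (8), $D_i$ is within $\kappa U_i$ of $u_i^--u_i^+$. So $|J_i|\le2U_i$ and
$$J_i\ge u_i^--u_i^++(2\beta-2\kappa)U_i-4\beta\min(u_i^+,u_i^-).$$
Using $1-t\ge1/2$, inequality (7), and $2\kappa+4\epsilon\le\beta$, we conclude that
$$\langle d,\nu'\rangle\ge(1-t)\sum_i\gamma_i(J_i-4\epsilon U_i)\ge(1-t)\big(F+\beta W-2K/w\big)>3m .$$
The last step is the test in line 09.

Now let $d$ be the maximizer that Separate computes, so that $\langle d,\nu'\rangle>3m$. We claim that $\mathrm{cong}_{\mathcal T}(g_G-d)\le1/\alpha$. Outside the subtree spanned by $T\cup\{o\}$, we have $(d-d^1)(C_j)=0$. Along each of its paths, $|(d-d^1)(C_j)|$ is constant. At the picked edge, which has least capacity, it is at most $(3/(4\alpha)+\kappa)\mathrm{cap}_j$. Since $\mathrm{cong}_{\mathcal T}(g_G-d^1)\le\kappa$, the congestion of $g_G-d$ is at most $3/(4\alpha)+2\kappa\le1/\alpha$, as claimed.

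By (4), $\mathrm{cong}_G(g_G-d)\le1$. Hence $d=\sum_{e\in E}f'_e\chi_e$ with $0\le f'_e\le2u_e$. Any $y'$ that is feasible for the original costs is feasible for the lengthened ones, and so
$$\langle d,y'-y\rangle\le\sum_{e\in E}f'_e\sigma_e(y)\le3m<\langle d,\nu'\rangle .$$
Therefore $\langle d_T,x'\rangle<\langle d_T,(y^0+\nu)_T\rangle$ for all $x'\in P$. Since $P$ is nonempty, $d_T\ne0$. Finally, $(y^0+\nu)_T$ is within $K\zeta\le\mu$ of the target. ∎

**Counting operations.** Initially $\Phi\le m\ln(5R)$. Inserting the walls adds at most $2K\ln(5R/\zeta^2)$, and deleting them does not increase $\Phi$. Each call has $t_1\le2t+8\zeta$, where $t$ is the returned value. Also $N\zeta\le1$ and $N\eta\le1$. Since $\Phi\ge0$, Lemmas 1 and 2 and inequality (9) give
$$\epsilon^2\cdot(\text{toggles}+\text{events}+\text{lengthenings})=O\Big(m\log m+m\sum t+\frac{KN^2\log m}{\epsilon}\Big).\tag{10}$$

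The same bound holds for every prefix of the run if we replace $\sum t$ by $N$. This gives a bound $X\le m^{O(1)}$ on the count, and $X$ does not depend on $\omega$. Set $\omega=\zeta^2/(X+1)$. Our assumption on lengthenings then holds up to and including an $(X+1)$-st lengthening, so that lengthening never occurs. This discharges the assumption and proves termination.

All weights lie in $[1/(5R),1/\omega]$, so Facts 1 and 2 apply. A heap finds the next event, and $F$ and $W$ are updated at each refresh. Each item counted in (10) thus costs $m^{o(1)}$ amortized time.

We store $\mathcal T$ in dynamic trees [16] and Euler tour trees [10]. These give path minima, common ancestors and the sums $g_G(C_j)$ in $O(\log m)$ amortized time. The program (3) is a minimum-cost circulation on $O(K)$ edges: one for each path, and one from an extra vertex to each state of $T\cup\{o\}$. It is bounded, because $d$ is determined by the flows on the paths. Building it and solving it by [15] takes $O(K^2\log^2m)$ time per call. As $K\le N$, Property 3 follows.

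If Separate is not called, then $t=(1-2\eta)/2\ge1/4$. Together with Lemma 3 this gives Property 2.

For Property 1, let $t$ be the returned value. By (6), $|p_i-t|\le2\zeta$ after a retreat, and $|p_i-t|\le10\zeta$ if the retreat is skipped. Summing over gaps outward from $o$, we find that $y_T$ is within $50R\zeta$ of $(y^0+t\nu)_T$. It is therefore within $50R\zeta+K\zeta\le\mu$ of $(1-t)y^0_T+tx$. The slacks under the original costs are at least $-\zeta^2\ge-\mu$. ∎

### A.3 Proof of Theorem 2

Each call to Search either supplies a cut or adds at least $1/4$ to *travelled*. So Test makes at most $N=O(k\log m)$ calls, and $\sum t=O(\log m)$. Main runs Test $O(\log m)$ times. By Theorem 1 and Fact 3, it makes $O(k\log^2m)$ oracle calls and takes time
$$m^{o(1)}(m+k^{3.373})\le m^{1+o(1)}+O(k^{3.38}).$$
For the inequality, treat the cases $k\le m^{1/4}$ and $k>m^{1/4}$ separately.

Suppose Test$(\theta)$ succeeds. Then $\hat z$ is a convex combination of points of $Q$ with $\ell\ge\theta$, so $\hat z\in Q$ and $\ell(\hat z)\ge\theta$. The distance $\|y_T-\hat z_T\|_\infty$ starts at no more than $R$. By Property 1, each call multiplies it by $1-t$ and adds at most $\mu$. It ends at no more than $Re^{-\sum t}+N\mu\le\rho$. With the slack bound of Property 1, this proves (a).

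Suppose Test$(\theta)$ fails. Then no cube of side $2\rho$ in $B$ satisfies both $L$ and $\ell\ge\theta$. Otherwise, as $\mu<\rho/2$, the concentric cube of side $\rho$ would satisfy every cut, contrary to Fact 3.

Let $z^*$ maximize $\ell$ over the points of $B$ that satisfy $L$, and let $Z_0\subseteq Z$ be the given unit cube. The cube $(1-2\rho)z^*+2\rho Z_0$ has side $2\rho$ and satisfies $L$. Since $|\ell|\le R^2$ on $B$, we have $\ell\ge\ell(z^*)-4\rho R^2$ on this cube. Hence $\ell(z^*)<\theta+4\rho R^2$.

Test$(-R^2)$ succeeds, because $Z_0$ rules out failure. Test$(R^2+1)$ fails, because it never calls Search. So the bisection ends with a success at some $\theta$ and a failure at some $\theta'\le\theta+\rho$. For the list from that failure,
$$\ell(z^*)\le\ell(\hat z)+5\rho R^2=\ell(\hat z)+\xi .$$
This proves (b). ∎

### A.4 Proof of Theorem 3

Let $Q$ consist of the points of $B$ that satisfy (2). Because costs are at least 1, $Z$ contains the cube $[-\frac12,\frac12]^T\times[0,1]^r$. So Theorem 2 applies. Its vector $y$, with the prices of $\hat z$, violates each of (1) and (2) by at most $2\xi$. This includes the inequalities of the dropped edges.

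**Part (a).** Call $y$ a *subsolution* if $y(o)=0$ and $y(s)\le c(a)+E_ay$ for every action $a$ at every state $s$. Summing these inequalities along an optimal policy shows that every subsolution is at most $v^*$.

We first find a subsolution within 1 of $v^*$. Apply Theorem 2 with $r=0$, $R=kV$, $\ell(x)=\sum_{s\in T}x(s)$ and $\xi=1/(4kV)$. Since costs are at least 1, $y'=y/(1+2\xi)$ is a subsolution. Since $v^*_T\in Z$, we have $\ell(v^*_T)\le\ell(\hat z)+\xi$. Using $y-y'=2\xi y'\le2\xi V$, we get
$$\sum_{s\in T}\big(v^*(s)-y'(s)\big)\le\xi+K\xi+2\xi KV\le1 .$$
Every term is nonnegative, so every term is at most 1.

Use one sweep to label each state that has stochastic actions with the minimum of $c(a)+E_ay'$ over those actions. Label the goal with 0. One backward run of Dijkstra's algorithm computes $v(s)$, the least sum of the cost of a deterministic path from $s$ and the label at its end.

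Each such sum is at least $y'(s)$ and at least $v^*(s)-1$. The vector $v$ satisfies (1) by construction, and it satisfies (2) because $v\ge y'$. So $v$ is a subsolution with $v\ge v^*-1$.

We then halve the error repeatedly by the standard device of shifting costs (see, for example, [9]). Let $v$ be a subsolution with $v^*-v\le\delta_0$, and put $\xi_0=\delta_0/(4V)$. Give each action $a$ at $s$ the cost
$$1+\frac{c(a)+E_av-v(s)}{\xi_0}\ \ge1 .$$
A sweep for these costs at $x$ is a sweep for the original costs at $v_T+\xi_0x$.

The original optimal policy takes at most $V$ steps in expectation. So the new optimal values lie between $(v^*-v)/\xi_0$ and $5V$. The procedure above gives a subsolution $\tilde v$ for the new costs with $\tilde v\ge(v^*-v)/\xi_0-1$.

The vector $v+\xi_0\tilde v$ violates the original inequalities by at most $\xi_0$. Hence $v'=(v+\xi_0\tilde v)/(1+\xi_0)$ is a subsolution for the original costs, and
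$$v'=v+\xi_0\tilde v-\xi_0v'\ge v^*-\xi_0-\xi_0V\ge v^*-\delta_0/2 .$$
After $\lceil\log_2(1/\delta)\rceil$ rounds, $v^*-\delta\le v\le v^*$. Monotonicity of the lookahead gives $RHS\le v^*$, which proves (a).

Along the greedy policy, $(1-\delta)c(a)\le c(a)-\delta\le v(s)-E_av$. Since $v\ge0$, summing shows that this policy costs at most $v^*(s)/(1-\delta)$ from every $s$.

**Part (b).** Part (a) with $\delta=1/2$ supplies a fallback policy of cost at most $2V$ from every state. Replace each $b_j$ by $\min(b_j,V)$. This leaves OPT unchanged, since consumption never exceeds cost. Apply Theorem 2 with
$$R=\frac{8kV^2}{\delta},\qquad \xi=\frac{\delta}{12V},\qquad \ell(x,\lambda)=x(s_{\rm start})-\langle\lambda,b\rangle .$$
Sum the approximate inequalities (1) and (2) along any policy that meets the budgets at cost at most $V$. Such a policy takes at most $V$ steps in expectation, so
$$\ell(\hat z)\le\mathrm{OPT}+3\xi V .\tag{11}$$

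*Solving the compressed program.* Write the inequalities of $L$ as $\langle d_j,z\rangle\le b'_j$ with $\|d_j\|_1=1$. Then $|b'_j|\le R+1$. For $n\ge0$, define the convex function
$$H(n)=\max_{z\in B}\Big\{\ell(z)+\sum_jn_j\big(b'_j-\langle d_j,z\rangle\big)\Big\}.$$
By duality and Theorem 2(b), its minimum is at most $\min\{R^2,\ \ell(\hat z)+\xi\}$.

Evaluating the braces at the center of the unit cube gives $H(n)\ge-R^2+\frac12\sum_jn_j$. So a minimizer lies in $[0,4R^2]^{|L|}$, where the range of $H$ is polynomial. A subgradient costs $O(k|L|)$. Fact 3 therefore finds $n$ with $H(n)\le\ell(\hat z)+2\xi$ within our time bound.

Undo the normalization, and let $n_a$ be the total multiplier of inequality (2) for the stochastic action $a$. Define supplies on $T$ by
$$h=\mathbf 1_{s_{\rm start}}+\sum_an_a\big(\Pr(\cdot\mid a)-\mathbf 1_{s(a)}\big),$$
where $s(a)$ is the state at which $a$ is taken. The other inequalities of $L$ hold on $P$. Restricting the maximum in $H$ to $x\in P$ thus gives
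$$H(n)\ge\sum_an_ac(a)+R\,\Big\|\Big(\sum_an_aq(a)-b\Big)_+\Big\|_1+\max_{x\in P}\langle h,x\rangle .\tag{12}$$

*Expanding it into a flow.* By duality, the last term of (12) is the least cost of a nonnegative flow in $G$ with net outflow $h$ on $T$ and zero at the other non-goal states. All three terms are nonnegative, and by (11) their sum is at most $2V$. In particular, the supplies are polynomially bounded.

Round the supplies to multiples of $\xi/(5kR)$, and round the costs up to such multiples. Apply Fact 4, and correct the rounded supplies along box edges. This gives a flow $f$ for $h$ whose cost is within $\xi$ of the least. With (11) and (12), we obtain
$$\sum_an_ac(a)+R\,\Big\|\Big(\sum_an_aq(a)-b\Big)_+\Big\|_1+\sum_{e\in E}c_ef_e\le\mathrm{OPT}+6\xi V=\mathrm{OPT}+\frac\delta2\le2V.\tag{13}$$

*Reading off the policy.* Regard the box edge $(s,o)$ as an action at $s$ that switches permanently to the fallback policy. Let $\phi_a$ be $n_a$ for a stochastic action, and the flow on the corresponding edge for any other action. Let $\phi(s)$ be the sum of $\phi_a$ over the actions at $s$. Flow conservation, after discarding the inflow along $(o,s)$, gives
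$$\phi(s)\ge\mathbf 1[s=s_{\rm start}]+\sum_a\phi_a\Pr(s\mid a)\qquad\text{for all }s\ne o .$$

The policy chooses $a$ at $s$ with probability $\phi_a/\phi(s)$. By induction on the number of steps, the expected number of visits to $s$ before the switch is at most $\phi(s)$. So states with $\phi(s)=0$ are not visited before the switch, and each action is used at most $\phi_a$ times in expectation before it.

By (13), the switch has probability at most $2V/R$. It therefore adds at most $4V^2/R\le\delta/2$ to the expected cost and to each expected consumption. Also by (13), the cost before the switch is at most $\mathrm{OPT}+\delta/2$, and the consumption before it exceeds each budget by at most $2V/R\le\delta/4$. Adding the two parts proves (b). ∎
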